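# Estimating the k-center radius in sliding windows with memory independent of k

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the optimal $k$-center radius of a sliding window of $N$ points can be estimated, for all $k$ at once, in memory that does not grow with $k$. Our algorithms are randomized, access points only through distances, and assume that the stream does not depend on their random choices. They return a radius, but no centers. This radius is attainable with $(1+\epsilon)k$ centers and is at most a given ratio times the optimum for $k$ centers. We obtain ratio $2+\epsilon$ in memory $(\log N/\epsilon)^{O(D+1)}\log(2\alpha)$, without knowing the doubling dimension $D$ or the aspect ratio $\alpha$ of the window. If a bound on $D$ is known, the ratio improves to $1+\epsilon$. Without such a bound, every ratio below 2 requires $\Omega(k)$ memory even on one-dimensional windows. For general metrics of aspect ratio at most $N$, fixed $\epsilon$, and memory $M$ between a fixed power of $\log N$ and $2^{\sqrt{\log N}}$, we prove that the best ratio in this model is $\Theta(\log N/\log M)$.

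**Keywords** K-center · Covering number · Sliding window model · Doubling dimension · Sampling · Lower bounds

## 1 Introduction

The $k$-center problem asks for $k$ points of a set $W$ that minimize the largest distance from a point of $W$ to the nearest of them. As a function of $k$, the optimal radius $\mathrm{OPT}_{k,W}$ describes the data at every resolution. It tells how many clusters are worth forming and how many items remain once near-duplicates are merged. Its rate of decay is a standard measure of intrinsic dimension.

In the sliding window model, $W$ consists of the last $N$ points of a stream, and memory is the scarce resource. The known $k$-center algorithms for this model use memory at least proportional to $k$, so they reveal only the beginning of this curve. That cost is necessary if the centers must be reported. In this paper we ask whether it is necessary for learning the radius. We find that it is not, and that the attainable accuracy is then governed by the dimension of the window.

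### 1.1 Related work

For general metrics, Cohen-Addad et al. [7] gave a $(6+\epsilon)$-approximation storing $O(k\epsilon^{-1}\log\alpha)$ points, where $\alpha$ is the aspect ratio. Giliberti et al. [16] recently obtained ratio $4+\epsilon$ with $O(k^2\epsilon^{-1}\log\alpha)$ points.

Our starting point is the algorithm of Pellizzoni, Pietracaprina and Pucci [20]. It attains ratio $2+\epsilon$ in memory $k\log(\alpha_W)\,(O(1/\epsilon))^{D_W}$, and it is oblivious to the aspect ratio $\alpha_W$ and the doubling dimension $D_W$ of the current window. Its authors ask whether randomization can soften the dependence on $D_W$. The bounds for the variant with outliers are also linear in $k$ [10,11]. An $\Omega(k)$ lower bound holds when the number of centers must be respected exactly [12].

In Euclidean spaces, the cost of a large solution can often be estimated by hashing the cells of a fixed partition of the space. Examples are spanning trees [6,14], facility location [9], and counting in the presence of near-duplicates [5]. No such partition is available when only distances can be accessed.

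For that setting, Jiang et al. [17] estimate the maximum cut of a window in polylogarithmic space, and Zhang [21] gives sublinear-space algorithms for counting groups of near-duplicates. Two further results are close to ours in technique. Chakraborty et al. [4] count distinct elements using only equality tests. Cormode et al. [8] estimate the Caro–Wei bound on the independence number in vertex-arrival streams, with a logarithmic loss. We know of no earlier estimate of the $k$-center radius, in general or doubling metrics, whose memory is independent of $k$ and subpolynomial in $N$.

### 1.2 Our contribution

Call $R$ a *$(c,\gamma)$-estimate* for $k$ if $\mathrm{OPT}_{\gamma k,W}\le R\le c\cdot\mathrm{OPT}_{k,W}$. We refer to $c$ as the *ratio* and to $\gamma$ as the *slack*. Our algorithms have slack $1+\epsilon$. For any fixed stream and time, with high probability, they are correct for all $k$ simultaneously and meet their memory bounds. Our lower bounds hold for randomized algorithms that access points only through distances, even if no point expires.

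- **Oblivious estimation.** Ratio $2+\epsilon$ is attainable in memory $(\log N/\epsilon)^{O(D_W+1)}\log(2\alpha_W)$, with no knowledge of $D_W$ or $\alpha_W$ (Theorem 2).
- **The price of obliviousness.** Given a bound $D\ge D_W$, ratio $1+\epsilon$ is attainable in memory $(\log N/\epsilon)^{O(D+1)}\log(2\alpha_W)$ (Theorem 3). An algorithm with ratio below 2 in all dimensions must store $\Omega(k)$ points already on the line (Theorem 6). Thus 2 is the exact threshold for adapting to the dimension.
- **General metrics.** For fixed $\epsilon$ and aspect ratio at most $N$, the best ratio in memory $M$ is $\Theta(\log N/\log M)$ when $M$ lies between a fixed power of $\log N$ and $2^{\sqrt{\log N}}$. For larger $M$, we determine it within a factor $O(\log\log N)$ (Corollary 1).
- **Dependence on the dimension.** For constant ratio and slack, and $D\le\log N$, a memory bound independent of $k$ must be $2^{\Omega(D)}$ (Theorem 5). In this regime, randomization cannot remove the exponential dependence.

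The main obstacle is that an arriving point cannot be compared with the discarded past, so we cannot tell whether it opens a new cluster. We therefore define a coreset in which the membership of a point depends only on later points. This coreset can be sampled without being stored. We express the number of clusters as a telescoping sum over it, in which each term depends only on later points nearby.

We optimize memory only. Our queries use exhaustive enumeration on the stored neighborhoods.

### 1.3 Organization of the paper

Section 2 fixes the model. Section 3 presents a generic sampling algorithm, and Sect. 4 derives the three upper bounds from it. Section 5 proves the lower bounds, and Sect. 6 concludes.

## 2 Preliminaries

One point of a metric space arrives at each step, and repetitions are allowed. The stream is fixed independently of the algorithm's random choices. We write $t(p)$ for the arrival time of $p$. At time $t$, the window $W$ consists of the last $\min\{t,N\}$ points.

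An algorithm can obtain the distance between two points only while it holds both, and it cannot recover a discarded point (cf. [7,17]). Memory is measured between steps, in words, each holding a point or a number.

For real $y\ge1$, $\mathrm{OPT}_{y,W}$ is the least radius with which at most $y$ centers from $W$ cover $W$. The *aspect ratio* $\alpha_W$ is the ratio between the largest and the smallest positive distance in $W$, or 1 if all points coincide. Let $B(x,r)=\{p\in W:\mathrm{dist}(x,p)\le r\}$. The *doubling dimension* $D_W$ is the least $D$ such that every ball is covered by at most $2^D$ balls of half its radius, all centers being in $W$. Repeated halving gives the following.

**Fact 1** *For $R\ge\rho/2$, a ball of radius $R$ is covered by at most $(4R/\rho)^{D_W}$ balls of radius $\rho/2$.*

In a graph, $\mathcal N[v]$ denotes the closed neighborhood of $v$. The *$a$-hop ball* of $v$ is the subgraph, rooted at $v$, induced by the vertices within $a$ hops of $v$.

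**Definition 1** A real graph parameter $F$ with $F(\emptyset)=0$ is *$T$-local* if $F(G)-F(G-v)$ is determined by the $T$-hop ball of $v$ in $G$.

**Fact 2** *If $F(G)=\sum_u\phi(G,u)$, where $\phi(G,u)$ is determined by the $a$-hop ball of $u$, then $F$ is $2a$-local.*

Indeed, deleting $v$ affects only the terms of vertices within $a$ hops of $v$, and their balls lie in the $2a$-hop ball of $v$.

We assume that $N$ exceeds a suitable constant and that $2/N\le\epsilon\le1/2$. For smaller $N$ or $\epsilon$, our bounds allow the whole window to be stored. Logarithms are in base 2, and $h=\lceil c_0\ln N\rceil$ for a large constant $c_0$. "With high probability" (w.h.p.) means that the failure probability is at most $N^{-c_1}$, where $c_1$ can be made arbitrarily large by increasing $c_0$.

## 3 Sampling an implicit coreset

### 3.1 Algorithm

Fix an integer $b$ with $2\le b\le N$, and let
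$$L=\lceil\log_bN\rceil,\qquad K=bh(L+1).$$
Each point $p$ independently draws a *level* $\lambda(p)\in\{0,\dots,L\}$, with $\Pr[\lambda(p)\ge i]=b^{-i}$.

A point $p\in W$ is a *$\rho$-survivor at time $t'\ge t(p)$* if no $q$ with $t(p)<t(q)\le t'$ has both $\mathrm{dist}(p,q)\le\rho$ and $\lambda(q)>\lambda(p)$. Let $A_\rho(t')$ be the set of these points, and let $A_\rho=A_\rho(t)$. This is a metric analogue of priority sampling for sliding windows [2].

**Lemma 1** *Fix $\rho>0$.*

*(a) Every $p\in W$ is within distance $L\rho$ of a point of $A_\rho$ that is not older than $p$.*

*(b) W.h.p., $|A_\rho(t')\cap B(x,\rho/2)|\le K$ for all $x\in W$ and $t'\le t$.*

*Proof* From a point that is not a survivor, move to a later point of higher level within distance $\rho$. At most $L$ moves are possible, which proves (a).

For (b), let $Y$ consist of the points of $B(x,\rho/2)$ that arrived by time $t'$. Its diameter is at most $\rho$, so its survivors of level $i$ follow all its points of higher level. For $i<L$, scan the points of $Y$ of level at least $i$, from newest to oldest. Each independently has level above $i$ with probability $1/b$. Hence $Y$ has more than $bh$ survivors of level $i$ with probability at most $e^{-h}$.

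The number of points of $W$ of level $L$ has mean at most 1, so it is at most $bh$ w.h.p. A union bound over $x$, $t'$ and $i$ finishes the proof. □

The algorithm runs one *instance* for each pair $(r,\kappa)$. Here $r\in\Gamma=\{(1+\epsilon)^i:i\in\mathbb Z\}$ is a guess of the radius, and $\kappa\in\{h2^i:0\le i\le\lceil\log N\rceil\}$ is a guess of the number of centers. Section 3.3 shows how to represent these infinitely many instances.

The algorithm is specified by $b$, a $T$-local parameter $F$, numbers $\beta,c\ge1$, and two lengths $\rho,\sigma$ that are fixed multiples of $r$. Let
$$\nu=\max\{\rho,2r\},\qquad A=A_\rho,\qquad V=A_\nu,\qquad s=\lceil12\beta^2h^2/\epsilon^2\rceil .$$
Let $G$ be the graph on $A$ that joins points at distance at most $\sigma$. The instance aims to estimate $F(G)$. Following [20], we use the coarse set $V$ to validate the guess and the fine set $A$ as a coreset. Here, however, both sets are only sampled.

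For each $\kappa$, every point $p$ is *marked* with probability $h/\kappa$ and draws a uniform *ticket* $u(p)\in\{1,\dots,\kappa\}$. Levels, marks and tickets are mutually independent, and they are shared by all guesses $r$.

A point $p\in W$ is *blocked* if, at some time $t'\in[t(p),t]$, the set $A_\nu(t')$ had more than $2Kh$ marked points not older than $p$. The unblocked points form a suffix $U$ of $W$. For $p\in A\cap U$, let $n(p)$ be the number of marked points of $A\cap U$ older than $p$. Such a point $p$ is a *probe* if $u(p)\le s(1+n(p))$. Given the levels and marks, this happens with probability
$$\pi(p)=\min\{1,\ s(1+n(p))/\kappa\}.$$
The dependence on $n(p)$ is what adapts the sample size to the unknown dimension.

The instance stores:

- the arrival time $t_b$ of the newest blocked point of $W$, or nil if $U=W$;
- the sets $MV$ and $MA$ of marked points of $V\cap U$ and of $A\cap U$;
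- the set $P$ of probes;
- for each probe $p$, the set $\mathrm{list}(p)$ of points of $A\cap B(p,T\sigma)$ not older than $p$.

```
UPDATE(p)                                  [instance (r, κ)]
1  delete the expired point; if t_b has expired, set t_b = nil
2  delete from MV each q with dist(p,q) ≤ ν and λ(q) < λ(p)
3  delete from MA, P and all lists each q
       with dist(p,q) ≤ ρ and λ(q) < λ(p)
4  add p to P, with an empty list
5  add p to list(q) for each q in P with dist(p,q) ≤ Tσ
6  if p is marked, add p to MV and MA
7  if |MV| > 2Kh
8      t_b = arrival time of the oldest point of MV
9      delete all points that arrived by time t_b
10 delete from P each q with u(q) > s(1 + n(q))
```

A list is deleted together with its probe. A point that leaves $A$, $V$ or $U$ never returns, and $n(p)$ never increases. Therefore no deleted entry is needed again, and UPDATE maintains exactly the sets defined above.

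For a probe $p$, let $H_p=G[\mathrm{list}(p)]$ and $\delta(p)=F(H_p)-F(H_p-p)$. The estimate of the instance is
$$\hat F=\sum_{p\in P}\delta(p)/\pi(p).$$

```
QUERY(k)
1  κ = smallest guess with κ ≥ k
2  accept r if instance (r, κ) has t_b = nil and F̂ ≤ (1+2ε)k
3  return c · inf{ r in Γ : r is accepted }
```

### 3.2 Algorithm analysis

Fix a time $t$ and an instance $(r,\kappa)$.

**Lemma 2** *W.h.p., $|V\cap U|\le4K\kappa$. If $\mathrm{OPT}_{\kappa,W}\le r$, then w.h.p. $U=W$.*

*Proof* Condition on the levels. Suppose $|V|>4K\kappa$. The newest $4K\kappa$ points of $V$ carry $4Kh$ marks in expectation, hence more than $2Kh$ w.h.p. The oldest of them is then blocked, which proves the first claim.

If $\mathrm{OPT}_{\kappa,W}\le r$, then $\kappa$ balls of radius $\nu/2$ cover $W$. By Lemma 1(b), w.h.p. $|A_\nu(t')|\le K\kappa$ for all $t'$. By a Chernoff bound, w.h.p. none of these sets has more than $2Kh$ marks, so no point is blocked. □

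The next lemma uses a telescoping sum over suffixes, in the spirit of [1].

**Lemma 3** *W.h.p., the following holds. If $U=W$ and $|F(H)-F(H-v)|\le\beta$ for every induced subgraph $H$ of $G$ and every vertex $v$ of $H$, then $|\hat F-F(G)|\le\epsilon\kappa/2$. If also $\kappa=h$, then $\hat F=F(G)$.*

*Proof* Let $a_1,a_2,\dots$ be the points of $A$ from oldest to newest, and let $G_i=G[\{a_i,a_{i+1},\dots\}]$. Then
$$F(G)=\sum_i\big(F(G_i)-F(G_i-a_i)\big).$$
If $a_i$ is a probe, its list contains its $T$-hop ball in $G_i$. By locality, the $i$-th term then equals $\delta(a_i)$. So, given levels and marks for which $U=W$, the estimate $\hat F$ is a sum of independent variables with total mean $F(G)$. If $\kappa=h\le s$, every point of $A$ is a probe and the estimate is exact.

W.h.p., for every $i>2\kappa$, at least $(i-1)h/(2\kappa)\ge i/(2\kappa)$ of the points $a_1,\dots,a_{i-1}$ are marked. When $U=W$, this gives
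$$1+n(a_i)\ge\max\{1,\ i/(2\kappa)\}\quad\text{for all } i.$$

The terms with $\pi(a_i)=1$ are deterministic. Every other term deviates from its mean by at most $\beta\kappa/s$, and their total variance is at most
$$\sum_{i\le N}\frac{2\beta^2\kappa^2}{s\,i}\le\frac{\beta^2\kappa^2h}{s}.$$
By Bernstein's inequality, the error exceeds $\epsilon\kappa/2$ with probability at most $2\exp(-\epsilon^2s/(12\beta^2h))\le2e^{-h}$. □

**Lemma 4** *Let $z=1+|A\cap U|/\kappa$. W.h.p., $|MA|\le2hz$ and $|P|\le6shz^2$.*

*Proof* For a fixed suffix $U'$ of $W$, w.h.p. at most $2h(1+|A\cap U'|/\kappa)$ points of $A\cap U'$ are marked. A union bound over the suffixes gives the first claim. It implies $\pi(p)\le3shz/\kappa$ for all $p$. Given the levels and marks, $|P|$ is thus a sum of independent indicators with mean at most $3shz^2$, and a Chernoff bound applies. □

### 3.3 Obliviousness to α

Fix $\kappa$. By definition, the state of instance $(r,\kappa)$ depends only on the current window, the random choices of its points, and the comparisons of its distances with $\rho$, $\nu$ and $T\sigma$. Let $\theta$ be the ratio between the largest and the smallest of these three thresholds.

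All guesses whose thresholds are below the smallest positive distance in $W$ have the same state. So do all guesses whose thresholds exceed the diameter of $W$. Hence $\Gamma$ splits into $O(\epsilon^{-1}\log(2\theta\alpha_W))$ maximal intervals of guesses with identical states. We store one state for each interval.

When a point arrives, we split the intervals wherever a comparison between this point and a stored point changes its outcome. We then run UPDATE once for each piece and merge adjacent pieces with equal states. QUERY proceeds in the same way, splitting according to comparisons with $\sigma$. No estimate of $\alpha_W$ is needed.

The following theorem summarizes the section. The number $Q$ appears only in the analysis.

**Theorem 1** *Fix a time $t$. Suppose that, for every guess $r$, the following hold whenever $A$ satisfies the bound of Lemma 1(b):*

- *(P1) $|F(H)-F(H-v)|\le\beta$ for every induced subgraph $H$ of $G$ and every vertex $v$ of $H$;*
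- *(P2) for every $k$, $\mathrm{OPT}_{k,W}\le r$ implies $F(G)\le(1+\epsilon)k$;*
- *(P3) $\mathrm{OPT}_{(1+\epsilon)F(G),W}\le cr$;*
- *(P4) $|A\cap B(x,T\sigma)|\le Q$ for all $x\in W$, and $|A\cap U'|\le Q\,|V\cap U'|$ for every suffix $U'$ of $W$.*

*Then, with probability at least $1-N^{-3}$, QUERY returns a $((1+\epsilon)c,\,1+7\epsilon)$-estimate for every $k\le N$, and the memory is $(\beta KQ/\epsilon)^{O(1)}\log(2\theta\alpha_W)$.*

*Proof* The events in Lemmas 1–4 depend on $r$ only through comparisons of the distances in $W$ with a constant number of multiples of $r$. There are thus $O(N^2)$ inequivalent guesses, and a union bound makes the lemmas hold for all instances.

In QUERY$(k)$, either $\kappa=h$ or $\kappa<2k$. So $|\hat F-F(G)|\le\epsilon k$ whenever $U=W$. By Lemma 2 and (P2), every guess $r\ge\mathrm{OPT}_{k,W}$ is accepted. Hence the output is at most $(1+\epsilon)c\,\mathrm{OPT}_{k,W}$.

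Conversely, an accepted guess has $F(G)\le(1+3\epsilon)k$. By (P3), it satisfies $cr\ge\mathrm{OPT}_{(1+7\epsilon)k,W}$.

By Lemma 2 and (P4), $z\le1+4KQ$. By Lemma 4, each state takes $O(Kh+shz^2Q)$ words. There are $O(\epsilon^{-1}\log N\log(2\theta\alpha_W))$ states. □

## 4 Radius estimation

We now apply Theorem 1 to three graph parameters. In each case, the stated ratio and slack follow after dividing $\epsilon$ by a constant.

### 4.1 Obliviousness to the dimension

Let $\mu(G)$ be the expected size of the maximal independent set built greedily along a uniformly random order of the vertices. Estimating such quantities by local simulation goes back to [19]. The property we need is that the increments of $\mu$ are bounded regardless of the degrees. It also follows from [3], but a direct proof is short.

**Lemma 5** *For every graph $G$ and vertex $v$, $|\mu(G)-\mu(G-v)|\le1$.*

*Proof* We use induction on the number $n$ of vertices. Conditioning on the first vertex of the order gives $n\mu(G)=n+\sum_u\mu(G-\mathcal N[u])$. Subtract the same identity for $G-v$. The terms of the neighbors of $v$ cancel, and we obtain
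$$n\big(\mu(G)-\mu(G-v)\big)=1+\big[\mu(G-\mathcal N[v])-\mu(G-v)\big]+\sum_{u\notin\mathcal N[v]}\big[\mu(G-\mathcal N[u])-\mu(G-\mathcal N[u]-v)\big].$$
By induction, the first bracket is at most $\deg v$ in absolute value, and each of the other $n-1-\deg v$ brackets is at most 1. The right side is therefore at most $n$ in absolute value. □

The greedy set can also be built in rounds. In each round, every remaining vertex that precedes all its remaining neighbors is selected, and is removed together with them. Fischer and Noever proved the following.

**Fact 3** ([13]) *On every $n$-vertex graph, under a uniformly random order, this process ends within $O(\log n)$ rounds with probability at least $1-1/n$.*

**Theorem 2** *There is an algorithm, given only $N$ and $\epsilon$, with the following guarantee at any fixed time. With probability at least $1-N^{-3}$, it returns a $(2+\epsilon,1+\epsilon)$-estimate for every $k\le N$ and uses memory $(\log N/\epsilon)^{O(D_W+1)}\log(2\alpha_W)$.*

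*Proof* Pad a graph of at most $N$ vertices with isolated vertices until it has $N^2$. By Fact 3, some $J=O(\log N)$ rounds suffice with probability at least $1-N^{-2}$. Let $F$ be the expected number of vertices selected in the first $J$ rounds. On graphs of at most $N$ vertices,
$$\mu-1/N\le F\le\mu .$$
Whether a vertex is selected within $J$ rounds depends only on its $2J$-hop ball and the order restricted to it. By Fact 2, $F$ is $T$-local with $T=4J$.

Set $b=2$, $\rho=\epsilon r/L$, $\sigma=2r$, $\beta=2$ and $c=2+\epsilon$. Lemma 5 gives (P1).

If $\mathrm{OPT}_{k,W}\le r$, an independent set of $G$ has at most one point in each optimal cluster. This gives (P2).

Since $F(G)\ge1$, some maximal independent set has size at most $\mu(G)\le(1+\epsilon)F(G)$. It covers $A$ with radius $2r$. By Lemma 1(a), it covers $W$ with radius $(2+\epsilon)r$, which gives (P3).

By Lemma 1(a), every suffix $U'$ is covered by the balls of radius $L\nu$ around $V\cap U'$. By Fact 1 and Lemma 1(b), (P4) holds with
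$$Q=K\big(4\max\{T\sigma,L\nu\}/\rho\big)^{D_W}=(\log N/\epsilon)^{O(D_W+1)}.$$
Since $\theta=(\log N/\epsilon)^{O(1)}$, Theorem 1 gives the claim. □

### 4.2 Known bound on the dimension

To go below ratio 2, we approximate the domination number $\mathrm{dom}(G)$ by a local parameter. We use the random-shift clustering of Miller et al. [18].

Let $\eta=\epsilon/5$ and $J=\lceil3\log_{1+\eta}N\rceil$. Each vertex $v$ independently draws an integer $g_v\ge0$ with $\Pr[g_v\ge i]=(1+\eta)^{-i}$, and a uniform tie-breaker $f_v\in(0,1)$. Each vertex $u$ joins the cluster $C_v$ of the vertex $v$ that maximizes
$$X_v(u)=\min\{g_v,J\}+f_v-\mathrm{hops}(u,v).$$
Let $d_v$ be the least number of vertices of $G$ whose closed neighborhoods cover $C_v$. Define $F(G)=\sum_v\mathbb E[d_v]$.

**Lemma 6** *This parameter is $4J$-local. On nonempty graphs of at most $N$ vertices, $\mathrm{dom}(G)\le F(G)\le(1+\epsilon)\,\mathrm{dom}(G)$.*

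*Proof* A vertex can join $C_v$ only if it is within $J$ hops of $v$. Hence $\mathbb E[d_v]$ is determined by the $2J$-hop ball of $v$, and Fact 2 applies. The lower bound holds because the clusters partition the vertices.

For the upper bound, first remove the cap $J$. Fix a vertex $x$. If $C_v$ meets $\mathcal N[x]$, then $X_v(x)\ge\max_{w\ne v}X_w(x)-2$. For every real $y$,
$$\Pr[g_v\ge y-2]\le(1+\eta)^2\Pr[g_v\ge y].$$
Conditioning on all variables except $g_v$, we get
$$\Pr\big[C_v\cap\mathcal N[x]\ne\emptyset\big]\le(1+\eta)^2\Pr[x\in C_v].$$
So $\mathcal N[x]$ meets at most $(1+\eta)^2\le1+\epsilon/2$ clusters in expectation. Summing over the vertices $x$ of a minimum dominating set gives $\sum_v\mathbb E[d_v]\le(1+\epsilon/2)\,\mathrm{dom}(G)$.

The cap changes the outcome with probability at most $N^{-2}$. It therefore adds at most $1/N\le\epsilon/2$ to the expectation. □

**Theorem 3** *There is an algorithm, given $N$, $\epsilon$ and $D$, with the following guarantee at any fixed time at which $D_W\le D$. With probability at least $1-N^{-3}$, it returns a $(1+\epsilon,1+\epsilon)$-estimate for every $k\le N$ and uses memory $(\log N/\epsilon)^{O(D+1)}\log(2\alpha_W)$.*

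*Proof* Use the parameter of Lemma 6, with $b=2$, $T=4J$, $\rho=\epsilon r/L$, $\sigma=(1+\epsilon)r$ and $c=1+2\epsilon$. As in Theorem 2, (P4) holds with $Q=K(4\max\{T\sigma,L\nu\}/\rho)^D$. This number is now known to the algorithm. Deleting a vertex changes at most $Q$ terms of $F$, each lying in $[0,Q]$. So (P1) holds with $\beta=Q^2$.

If $\mathrm{OPT}_{k,W}\le r$, move each optimal center to a point of $A$ within distance $\epsilon r$. The resulting set dominates $G$, so Lemma 6 gives (P2). A dominating set of $G$ covers $W$ with radius $\sigma+\epsilon r$, which gives (P3). □

### 4.3 General metrics

Without a bound on the dimension, we can afford only lists of radius $\rho/2$. We therefore need a parameter of very small locality. We use the Caro–Wei sum
$$\mathrm{cw}(G)=\sum_v\frac1{1+\deg v}.$$
It is the expected number of local minima under a random order, so it is at most the independence number.

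**Lemma 7** *Let $0<\eta<1$, and let all degrees of $G$ be below an integer $\Delta$. Then there is a set of at most $(1+\eta)\,\mathrm{cw}(G)$ vertices that is within $\lceil\log(\Delta^2/\eta)\rceil$ hops of every vertex.*

*Proof* Give the vertices independent uniform values in $[0,1]$. From a start vertex, repeatedly move to the vertex of least value in the closed neighborhood, until a local minimum is reached. Let $Y_i$ be the value reached after $i$ moves, or 0 if the walk stops earlier.

Expose values only as the walk needs them. After $i$ moves, $Y_i$ is the least exposed value, and the unexposed values are still independent and uniform. A further move thus has conditional probability at most $\Delta Y_i$. If it occurs, the new value has conditional mean at most $Y_i/2$. Hence $\mathbb E[Y_i]\le2^{-i}$, and the walk makes more than $i$ moves with probability at most $\Delta2^{-i}$.

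Take $i=\lceil\log(\Delta^2/\eta)\rceil$. Select all local minima and all vertices whose walk makes more than $i$ moves. If $G$ has $n$ vertices, the expected size of this set is at most $\mathrm{cw}(G)+\eta n/\Delta\le(1+\eta)\,\mathrm{cw}(G)$. □

When the memory is large, it helps to reduce the degrees first, as is done for ruling sets [15]. The integer $j$ below is the number of reduction rounds.

**Theorem 4** *For integers $2\le b\le N$ and $0\le j\le\log N$, there is an algorithm with the following guarantee in every metric space and at any fixed time. With probability at least $1-N^{-3}$, it uses memory $(b\log N/\epsilon)^{O(1)}\log(2\alpha_W)$ and returns, for every $k\le N$, an estimate with slack $1+\epsilon$ and ratio*
$$O\big((j+1)\log_bN+2^{-j}\log b+\log(\log N/\epsilon)\big).$$

*Proof* Let $K_0=K$ and $K_{i+1}=h\sqrt{K_i}$, so that $K_j\le h^2K^{2^{-j}}$. Start from $G^{(0)}=G$. To obtain $G^{(i+1)}$, sample each vertex of $G^{(i)}$ independently with probability $1/\sqrt{K_i}$, and delete every unsampled vertex that has a sampled neighbor. Define $F(G)=\mathbb E[\mathrm{cw}(G^{(j)})]$.

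The contribution of a vertex to $F$ lies in $[0,1]$ and is determined by its $(j+1)$-hop ball. Thus $F$ is $T$-local with $T=2j+2$.

Set $\sigma=2r$ and $\rho=2T\sigma$. Then $V=A$, and every ball of radius $T\sigma$ has at most $K$ points of $A$. So (P1) and (P4) hold with $\beta=Q=K$. Since $F(G)$ is at most the independence number of $G$, (P2) holds as in Theorem 2.

For (P3), we first claim that w.h.p. the degrees of each $G^{(i)}$ are below $K_i$. This holds for $i=0$. Suppose it holds for $i$. A sampled vertex keeps only its sampled neighbors, which w.h.p. number fewer than $h\sqrt{K_i}$. An unsampled vertex of degree at least $h\sqrt{K_i}$ remains with probability at most $e^{-h}$. This proves the claim.

Consequently, some outcome has degrees below $K_j$ and $\mathrm{cw}(G^{(j)})\le(1+\epsilon/3)F(G)$. Apply Lemma 7 to this outcome with $\eta=\epsilon/3$. Every vertex of $G$ is within $j$ hops of $G^{(j)}$. We obtain at most $(1+\epsilon)F(G)$ centers that cover $W$ with radius
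$$L\rho+\sigma\big(j+O(\log(K_j/\epsilon))\big).$$
This is at most $cr$ for a value $c$ of the stated order. □

## 5 Lower bounds

In this section we charge only for stored points. An algorithm may remember every distance it has seen, and it may know $k$ in advance. All streams have at most $N$ points, so no point expires.

### 5.1 Ratio versus memory

The hard streams interleave many groups of points. Each group either stays in place or moves along a path, spending geometrically longer periods at successive positions. To notice the motion, an algorithm must catch a group while it is young and then follow it for a long time. Young groups are rare, and they cannot be recognized.

**Theorem 5** *Let $c,\gamma\ge1$, $m=\lceil7c\gamma\rceil$ and $D\le\log N$. Consider a randomized algorithm that stores at most $M\ge1$ points. Suppose that, for each $k$, it returns a $(c,\gamma)$-estimate with probability at least $2/3$ on every stream of at most $N$ points with doubling dimension at most $D$ and aspect ratio at most $m$. Then*
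$$M>\frac{2^{(D-1)/(3m)}}{40m}.$$

*Proof* Suppose not. Let
$$\Lambda=40mM,\qquad n=\Lambda^m,\qquad w=n^2,\qquad k=2n .$$
Our streams have $N'=2nw\le2^D$ points, so their doubling dimension is at most $D$.

*The two streams.* There are $n$ *plain* groups, active from step 1. There are also $n$ *layered* groups, numbered from 0, where group $j$ becomes active at step $jw+1$. Groups stay active until the end.

A layered group passes through layers $0,\dots,m-1$. It spends $w\Lambda^i$ steps in layer $i\le m-2$, and it spends the remaining steps, of which there are at least $w$, in layer $m-1$. At any step, at most $\Lambda^i$ groups are in layer $i\le m-2$.

At each step $t$, an active group $I_t$ is chosen uniformly and independently. The point $p_t$ belongs to this group and to its current layer. Points of different groups are at distance $m$. For distinct points of the same group, we use two metrics:

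- In the *static* stream, their distance is 1.
- In the *moving* stream, their distance is 1 if the group is plain. It is $\max\{1,|i-i'|\}$ if the group is layered and the points lie in layers $i$ and $i'$.

The static stream has $\mathrm{OPT}_{k,W}\le1$.

Some layer is empty with probability at most $nm\,e^{-w/(2n)}\le1/10$. Suppose no layer is empty. In the moving stream, a ball of radius $c$ meets at most $2c+1\le3c$ of the $nm$ layers. Since $nm/(3c)>\gamma k$, we have $\mathrm{OPT}_{\gamma k,W}>c$.

Thus the output is at most $c$ with probability at least $2/3$ on the static stream, and with probability at most $1/3+1/10$ on the moving stream. Couple the two runs by using the same sequence $(I_t)$ and the same random bits. To reach a contradiction, we show that they see different distances with probability at most $1/10$. Fix the random bits, and consider the static run.

*Spells.* Step $t$ *opens a spell* if no point of group $I_t$ is stored just before $p_t$ arrives. The length $\ell_t$ of the spell is the number of consecutive steps, starting at $t$, at whose end some point of that group is stored. Set $\ell_t=0$ if $t$ opens no spell. The memory bound gives $\sum_t\ell_t\le MN'$. Hence, for $y\ge1$,
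$$\sum_t\Pr[\ell_t\ge y]\le MN'/y.\tag{1}$$

Condition on $I_1,\dots,I_{t-1}$. Let $\Phi$ be the set of groups that are active at step $t$ and have no stored point. Then $|\Phi|\ge n-M\ge n/2$.

For $g,g'\in\Phi$, exchange $g$ and $g'$ throughout $I_t,I_{t+1},\dots$. The exchange preserves probabilities, because both groups stay active. It also preserves every distance seen in the static run, because no earlier point of either group is stored. So the distribution of $\ell_t$ given $I_t=g$ is the same for all $g\in\Phi$. It follows that, for $i\le m-2$ and $y\ge1$,
$$\Pr[\,p_t\text{ lies in layer }i\text{ and }\ell_t\ge y\,]\le\frac{2\Lambda^i}{n}\Pr[\ell_t\ge y].\tag{2}$$

*Comparing the runs.* Consider the first distance on which the two runs differ. It is between an arriving point and a stored point of the same group that lies at least two layers earlier. The spell containing the stored point was opened at some step $t$, in some layer $i\le m-3$, and it lasted through all of layer $i+1$. Hence $\ell_t\ge w\Lambda^{i+1}$. By (1) and (2), such a spell exists with probability at most
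$$\sum_{i=0}^{m-3}\frac{2\Lambda^i}{n}\cdot\frac{2Mnw}{w\Lambda^{i+1}}\le\frac{4mM}{\Lambda}=\frac1{10}.\qquad\square$$

**Corollary 1** *Fix $\epsilon$. There is a constant $a$ such that the following holds for $\log^aN\le M\le N$. Consider algorithms with worst-case memory $M$, slack $1+\epsilon$ and success probability $2/3$ per query, on streams of aspect ratio at most $N$. Their best ratio is $\Omega(\log N/\log M)$ and $O(\log\log N\cdot\log N/\log M)$. If $M\le2^{\sqrt{\log N}}$, it is $\Theta(\log N/\log M)$.*

*Proof* For the lower bound we may assume $m\le\log N$. Theorem 5 with $D=\log N$ gives $3m\log(40mM)>\log N-1$, and $m=O(c)$.

For the upper bounds, apply Theorem 4 with $b$ a small constant power of $M$. Take $j=0$ if $M\le2^{\sqrt{\log N}}$, and $j=\lceil\log\log N\rceil$ otherwise.

To enforce the memory bound in the worst case, restart from an empty state whenever it is exceeded. The state is always that of a stream segment of length at most $N$. At most $N^2$ such segments end in the last $N$ steps, and each exceeds the bound with probability at most $N^{-3}$. So a restart affects a given query with probability at most $1/N$. □

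### 5.2 The price of obliviousness

**Theorem 6** *Let $c<2$. Let $\gamma,M,k$ be positive integers such that $4M$ divides $k$ and $(1+\gamma)k\le N$. Suppose that an algorithm returns a $(c,\gamma)$-estimate for $k$, with probability at least $2/3$, on every window of doubling dimension at most $\log(\gamma M)+4$. Then it cannot always store at most $M$ points after reading the points $2,4,\dots,2k$ of the real line.*

*Proof* Suppose it does. Split these $k$ points into $4M$ classes of equal size. Choose one class uniformly at random and call its points *hubs*. Continue the stream with $4\gamma M$ *satellites* for each hub.

Satellites of the same hub are at distance 2 from one another. For every distance to a point outside the group formed by a hub and its satellites, a satellite takes the position of its hub on the line. The distance from a satellite to its own hub is 1 in the first stream and 2 in the second.

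Both rules define metrics. A ball of radius below 4 has at most $3(4\gamma M+1)$ points, and any larger ball is covered by three balls of half its radius. So both streams satisfy the dimension bound.

The first stream has $\mathrm{OPT}_{k,W}\le1$. The second has $(1+\gamma)k$ points at mutual distance at least 2, so $\mathrm{OPT}_{\gamma k,W}\ge2$. The probabilities of an output below 2 must therefore differ by at least $1/3$.

However, the two runs see the same distances unless a hub is stored when the first satellite arrives. This has probability at most $1/4$, a contradiction. □

Taking $M=k/4$ shows that an algorithm with ratio below 2 in all dimensions needs $\Omega(k)$ memory on one-dimensional windows.

The same construction shows that some slack is necessary in our model. Use one uniformly random hub and one satellite, at distance 0 or 1 from it. Then $\mathrm{OPT}_{k,W}$ is 0 or 1, respectively. So slack 1 requires $k/3$ stored points for any finite ratio, even in constant dimension.

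## 6 Conclusions

With a $1+\epsilon$ slack in the number of centers, the $k$-center radius of a sliding window can be estimated for all $k$ in memory independent of $k$. For windows of constant doubling dimension and polynomial aspect ratio, polylogarithmic memory gives ratio $2+\epsilon$ obliviously, and ratio $1+\epsilon$ when a bound on the dimension is known. For general metrics, the optimal ratio with a sufficiently large polylogarithmic memory is $\Theta(\log N/\log\log N)$.

Two gaps remain. For constant ratio, our upper bounds grow as $(\log N)^{O(D)}$, whereas our lower bound is $2^{\Omega(D)}$. For memory above $2^{\sqrt{\log N}}$, our bounds on the ratio differ by a factor of up to $O(\log\log N)$.
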